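# Competitive positioning of idle vehicles under a third-party integrator: a one-third threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A third-party integrator sends each passenger the nearest idle vehicle of any ride-sourcing platform. The welfare results of Zhou et al. (2020) rest on the premise that this gives the same pick-up time as a merger of the fleets. We determine how far the premise extends when platforms choose where their idle vehicles wait. In our model, demand is uniform on a large flat torus, the numbers of idle vehicles are fixed, positioning is free, and each platform maximizes its share of requests. Let $s$ be the largest platform's share of the idle vehicles. In cities that fit a three-colorable triangular lattice, the optimal pick-up time of the merged fleet is attained at an equilibrium if and only if $s\le 1/3$. Above the threshold, for any number of platforms and any random or correlated positioning, the relative excess pick-up time plus the largest share gain from a deviation is at least a constant times $(3s-1)(1-s)$. This order is tight in the lattice cities. Thus three equal platforms can deliver the whole benefit of pooling, and a duopoly cannot.

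## 1. Introduction

In many cities several ride-sourcing platforms operate separate fleets, and a passenger may wait for a distant vehicle while a competitor's vehicle stands idle nearby. Third-party integrators address this waste by matching requests against all fleets at once.

Zhou et al. (2020) model this arrangement, called *platform-integration*, and conclude that it removes the cost of market fragmentation while preserving competition. Their integrator dispatches the nearest vehicle regardless of ownership. Its pick-up time is taken to be that of a single operator with the same total number of idle vehicles, and requests are split in proportion to idle vehicles. Both properties hold if vehicles are scattered independently and uniformly.

Platforms can, however, influence where vehicles wait. A platform serving its own passengers wants to be close to them. A platform behind an integrator wants to be *closer than its rivals*. These objectives differ, so it is natural to ask whether the full benefit of pooling survives when operators manage their positions.

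We show that, for share-maximizing platforms with fixed idle fleets in a large uniform city without boundary, the answer depends only on the largest fleet share $s$.

- If $s\le1/3$ and the city fits the lattice described in Section 3, there is a pure Nash equilibrium with exactly the optimal pick-up time and exactly proportional request shares.
- If $s>1/3$, every equilibrium, whether pure, mixed or correlated, exceeds the optimal pick-up time by a factor of at least $1+c(3s-1)(1-s)$. The constant $c>0$ is absolute, so the loss does not vanish as the market grows.

The threshold comes from a coloring condition. The optimal waiting positions form a triangular lattice. We prove that an allocation of its sites is an equilibrium exactly when no platform owns two neighboring sites.

Section 2 discusses related work and Section 3 sets up the game. Section 4 states the results, Section 5 gives numerical examples, and Section 6 concludes. Proofs are in the appendices.

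## 2. Literature review

The cost of fragmentation has been studied through rebalancing costs (Séjourné et al., 2018), aggregate equilibrium models (Zhou et al., 2020, 2022a, 2022b) and structural estimation (Rosaia, 2024). The aggregate models take pick-up time to be a given function of idle supply, usually the inverse square root law (Arnott, 1996). Fielbaum et al. (2026) show that spatial matching dynamics can themselves spoil the distribution of idle vehicles. Chen and Geroliminis (2026) study competing companies that allocate fleets among regions. Our concern is strategic positioning within a region, which affects the coefficient of the square root law.

Our game is a Hotelling location game in which each firm has many sites. The socially optimal market areas in the plane are regular hexagons (Fejes Tóth, 1972; Bollobás and Stern, 1972), and nearly optimal patterns are nearly hexagonal (Gruber, 2001). Lemma 1 below is a version of these known facts.

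Two earlier results are closest to ours. Okabe and Aoyagi (1991) prove that the hexagonal pattern is an equilibrium when every firm has one site. Ben-Porat and Tennenholtz (2019) allow many sites per firm on a line segment, and tie the existence of a pure equilibrium to the absence of a firm with more than half of the sites. In the plane, a firm with many sites can open many holes in the pattern at once, and the single-site result does not control its deviations.

Cheong et al. (2004) and Fekete and Meijer (2005) study the planar two-player game with sequential moves. We borrow from the former the idea of winning area with a uniformly random point. Anantharam and Baccelli (2020) let players choose the intensities of random point patterns rather than the points. To our knowledge, the coloring characterization, the one-third threshold and the lower bound for correlated play are new.

## 3. Market model and positioning strategies

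There are $I\ge2$ platforms, with $n_1\ge\dots\ge n_I\ge1$ idle vehicles. Let $M=\sum_i n_i$ and $s=n_1/M$.

Let $\Lambda$ be the triangular lattice generated by $(1,0)$ and $(1/2,\sqrt3/2)$. Sites at distance 1 are *neighbors*. The *cell* of a point in a configuration is the set of locations to which it is nearest. The cell of the origin in $\Lambda$ is a regular hexagon $H$ of area $a=\sqrt3/2$. We choose the unit of length so that the city has area $Ma$, and the unit of time so that vehicles have speed 1.

**Assumption 1.** *The city is a flat torus with no closed geodesic shorter than 30, and requests are uniformly distributed on it.*

A *lattice city* is a torus $\mathbb R^2/L\Lambda$ in which $L\ge30$ is a multiple of 3. It has $M=L^2$.

### 3.1. Market with a merged fleet

A *layout* specifies the positions of all $M$ vehicles. Each request goes to the nearest vehicle, with ties broken uniformly among vehicles. Let $A_j$ be the area served by vehicle $j$, and let $W$ be the mean pick-up time. Define

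$$W^*=\frac1a\int_H|x|\,dx\approx0.3772\sqrt{\frac{\text{area of the city}}{M}}. \tag{1}$$

Call a vehicle *$\delta$-good* if it is alone at its position and its cell is a hexagon whose vertices lie within $\delta$ of the corresponding vertices of a rotated copy of $H$ centered at the vehicle.

**Lemma 1.** *Under Assumption 1:*

*(a) Every layout has $W\ge W^*$, with equality exactly when the vehicles form a congruent copy of $\Lambda$.*

*(b) For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that every layout satisfies*

$$\sum_{j\text{ not }\delta\text{-good}}(1+A_j)\le C_\delta M\,(W/W^*-1).$$

The proof is in **Appendix A**.

We call a layout *optimal* if $W=W^*$. A single operator can attain $W^*$ in a lattice city, so Eq. (1) is the square root law for a managed, merged fleet.

### 3.2. Market with platform-integration

**Assumption 2.** *The platforms position their own vehicles simultaneously and at no cost. The integrator dispatches the nearest vehicle, and each platform maximizes its expected share of requests.*

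This objective describes platforms with fixed margins per request. We allow any probability distribution over layouts, including distributions that correlate the platforms' positions. Its *excess* is

$$\mathcal E=\mathbb E[W]/W^*-1 .$$

Its *regret* $\mathcal R$ is the supremum of the expected share gains that one platform can obtain by repositioning. A deviation may be random and may depend on the platform's own positions, but not on the realized positions of its rivals.

An *equilibrium* is a distribution with $\mathcal R=0$. This covers pure and mixed Nash equilibria, and also correlated equilibria in which the integrator privately recommends positions.

Equilibria always exist. Shift each platform's chosen positions by an independent uniform vector. Ties between platforms then have probability zero and payoffs are continuous on compact strategy sets, so a mixed equilibrium exists (Glicksberg, 1952). Against uniformly shifted rivals, omitting one's own shift changes nothing. Hence this is also an equilibrium of the original game.

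## 4. Evaluating the limits of platform-integration

### 4.1. Impacts of ownership on positioning incentives

We first bound what a vehicle can win when its platform owns no neighboring sites.

**Lemma 2.** *Let $S\subset\Lambda$ contain no two neighbors, and place one rival vehicle at each site of $\Lambda\setminus S$. Each rival's cell has area at most $3a/2$. One additional vehicle, placed anywhere, serves an area of at most $a$.*

The proof is in **Appendix B**.

Lemma 2 says that even after a platform vacates all its sites, no position is worth more than one of the vacated sites. Common ownership of neighbors has the opposite effect.

**Lemma 3.** *Let every site of $\Lambda$ hold one vehicle. Suppose that the owner of the vehicle at the origin owns exactly the set $K$ of its six neighbors, where $1\le|K|\le5$. There is a point $p_K$, depending only on $K$ and with $|p_K|\le3/4$, such that moving this vehicle to $p_K$ increases its owner's total area by at least $a/30$.*

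The proof is in **Appendix C**.

The owner loses nothing on requests that pass to its other vehicles, so it pays to move toward the rivals.

### 4.2. Equilibria with the full benefit of pooling

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) An optimal layout is a pure Nash equilibrium if and only if no platform owns two neighboring sites.*

*(b) In a lattice city, such an equilibrium exists if and only if $s\le1/3$. Platform $i$ then receives the share $n_i/M$ of requests.*

The proof is in **Appendix D**.

Theorem 1 supports both properties used by Zhou et al. (2020), the merged-fleet pick-up time and the proportional split, whenever no platform exceeds one third. It does not say that every equilibrium is optimal.

### 4.3. Impacts of a platform above the threshold

Theorem 1 leaves open whether a slightly perturbed lattice, or a lottery over layouts, could recover almost all of the benefit when $s>1/3$. The next theorem rules this out. Write $x_+=\max(x,0)$.

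**Theorem 2.** *Under Assumptions 1 and 2:*

*(a) There is an absolute constant $c>0$ such that, for every city, all fleet sizes and every distribution over layouts,*

$$\mathcal E+\mathcal R\ \ge\ c\,(3s-1)_+(1-s). \tag{2}$$

*(b) In a lattice city, for all fleet sizes, some layout has $\mathcal E=0$ and $\mathcal R\le\frac32(3s-1)_+(1-s)$.*

The proof is in **Appendix E**.

In lattice cities, the infimum of $\mathcal E+\mathcal R$ is therefore of exact order $(3s-1)_+(1-s)$, whatever the number and sizes of the other platforms. Every duopoly lies above the threshold. Recommending positions cannot close the gap, because Eq. (2) covers correlated play.

In the accounting of Zhou et al. (2020), with demand $Q$ and idle supply held fixed, the excess costs $QW^*\mathcal E$ units of passenger time per unit time. It also ties up $QW^*\mathcal E$ additional vehicles on their way to pick-ups.

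## 5. Numerical examples

**Three equal platforms.** Each platform occupies one of the three color classes of $\Lambda$. Pick-up time falls by the full factor $\sqrt3$ relative to three separate, optimally positioned fleets. The equilibrium holds narrowly. After a platform vacates its sites, a vehicle midway between two neighboring rivals serves the area $71a/72$, against $a$ at a vacated site (Appendix B).

**One dominant platform.** The constant in Theorem 2 comes from a compactness argument, but a direct calculation gives a number when $s$ is large. Take the lattice city with $M=900$ and $n_1=676$, and divide the other 224 vehicles in any way.

Platform 1 can deviate to a uniformly shifted copy of $(30/26)\Lambda$. The distance $D$ from any location to this copy satisfies $\mathbb E D^2=\frac5{36}(30/26)^2$. Each rival vehicle then serves an expected area of at most $\pi\mathbb E D^2$. So at any equilibrium the rivals' total share $Y$ satisfies

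$$\mathbb EY\le \frac{224\,\pi\,\mathbb ED^2}{900a}<0.167 .$$

A vehicle serving area $A_j$ incurs a total distance of at least $\frac{2}{3\sqrt\pi}A_j^{3/2}$, the value for a disk. Convexity then gives

$$\frac W{W^*}\ge0.99716\left(\frac{(1-Y)^{3/2}}{\sqrt s}+\frac{Y^{3/2}}{\sqrt{1-s}}\right).$$

The right side is convex in $Y$ and decreasing on $[0,1-s]$. By Jensen's inequality, every equilibrium has $\mathcal E>1.1\%$.

## 6. Conclusions

We have asked whether nearest-vehicle integration can match a merger when share-maximizing platforms position fixed idle fleets in a uniform toroidal city. First, the optimal layout is an equilibrium exactly when neighboring sites have different owners. Second, in lattice cities this can be arranged exactly when no platform holds more than one third of the idle vehicles. Third, above that share a loss remains at every equilibrium, however large the market.

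Several questions remain open: (1) the size of the least excess among exact equilibria, since we have not computed $c$ and our matching upper bound concerns $\mathcal E+\mathcal R$; (2) cities with boundaries or uneven demand; (3) repositioning costs, and idle fleets determined together with fares; and (4) dispatch rules that sometimes pass over the nearest vehicle, to which the lower bound does not apply.

## Appendix A. Proof of Lemma 1

The argument follows the approach of Gruber (1999, 2001). We use Fejes Tóth's moment lemma: a convex polygon $V$ with $\nu$ sides satisfies $\int_V|x|\,dx\ge\gamma_\nu|V|^{3/2}$, where $\gamma_\nu$ is the integral over the regular $\nu$-gon of unit area centered at the origin. With $\theta=\pi/\nu$,

$$\gamma_\nu=\frac{\sec\theta\tan\theta+\ln(\sec\theta+\tan\theta)}{3\sqrt\nu\,\tan^{3/2}\theta}.$$

Thus $\gamma_3,\dots,\gamma_6\approx0.403647,\ 0.382598,\ 0.378483,\ 0.377197$. Every $\gamma_\nu$ exceeds the value for a disk, $2/(3\sqrt\pi)\approx0.376126$.

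For $\nu=6$, equality forces a centered regular hexagon. Indeed, stationarity under turning a side about its midpoint makes that midpoint the foot of the perpendicular from the origin, so the vertices lie on a circle about the origin. Stationarity under parallel displacements makes the mean of $|x|$ the same on all sides. This mean strictly decreases with the length of the chord, so the sides are equal.

Lift the layout periodically to the plane, and let $m=aW^*=\gamma_6a^{3/2}$. For a cell $V$ with $\nu$ sides and area $at$, with its vehicle at the origin, put

$$\Delta(V)=\frac1m\int_V|x|\,dx-\frac{3t-1}2+0.003(\nu-6).$$

If vehicles coincide, give the cell to one of them. Give each of the others an empty cell with $t=0$ and $\nu=6$, so that $\Delta=1/2$. The mean of $t$ is 1, and Euler's formula shows that the mean of $\nu$ is at most 6. Hence

$$\sum_j\Delta(V_j)\le M(W/W^*-1). \tag{3}$$

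The moment lemma and minimization over $t$ give

$$\Delta\ge\frac{\gamma_\nu}{\gamma_6}t^{3/2}-\frac{3t-1}2+0.003(\nu-6)\ge\frac{1-(\gamma_6/\gamma_\nu)^2}2+0.003(\nu-6).$$

The last expression is zero for $\nu=6$ and exceeds $10^{-4}$ otherwise. So $\Delta\ge0$, with equality only for a centered copy of $H$. Since the vehicles of adjacent cells are mirror images in their common side, (a) follows.

Now take a sequence of cells with $\Delta\to0$. Then $\nu=6$ eventually, and $t\to1$. The cells are uniformly bounded: if $z$ is the point of $V$ farthest from the origin, then $z+(V-z)/4\subset V$ gives $\int_V|x|\,dx\ge|z||V|/32$. Every subsequential limit attains equality in the moment lemma and is a centered copy of $H$.

So $\Delta$ is at least a positive constant, depending only on $\delta$, for each vehicle that is alone at its position and not $\delta$-good. Among vehicles sharing a position, at least half have $\Delta=1/2$. Finally, the first bound on $\Delta$ gives $t\le C(1+\Delta)$ for an absolute $C$. Together with Eq. (3), these facts prove (b). ∎

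## Appendix B. Proof of Lemma 2

The hexagon of each site of $S$ is divided equally among its six neighbors. A rival has at most three neighbors in $S$, so its cell has area at most $3a/2$. A vehicle placed on a rival therefore serves at most $3a/4$.

For any other position $p$, let $V$ be its cell. Every location is within distance 1 of a rival, so $V$ is a convex subset of the unit disk about $p$. Its area is continuous in $p$ away from the rivals. We may therefore assume that $p$ is interior to a lattice triangle.

**A sector formula.** Take a site as the origin. Let $v_k$ and $u_k$ be the unit vectors at angles $60k$ and $60k+30$ degrees, and put $h=\sqrt3/2$ and $r=|p|<1$. When $h>u_k\cdot p$, the bisector of $p$ and $v_k$, and that of $p$ and $v_{k+1}$, meet the ray along $u_k$ at distance

$$t_k=\frac{1-r^2}{2(h-u_k\cdot p)}. \tag{4}$$

In the sector between $u_{k-1}$ and $u_k$, the points closer to $p$ than to $v_k$ then form a triangle of area

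$$T_k=\frac a2t_{k-1}t_k=\frac a6\cdot\frac{(1-r^2)^2}{(1-\xi)^2-\eta^2/3}, \tag{5}$$

where $\xi$ and $\eta$ are the coordinates of $p$ along and across $v_k$.

**Case 1: the triangle containing $p$ has a vertex $O\in S$.** Let $v,v'$ be its other vertices, and let $O'$ be the reflection of $O$ in the line $vv'$. All six neighbors of $O$ are rivals.

*Case 1a: $|p-O'|\ge1$.* Take $O$ as the origin, and let $\varphi\in[0,\pi/6]$ be the angle between $p$ and $O'$. The three numbers $x_i=u_{2i}\cdot p/h$ sum to zero. Their product $\Pi$ satisfies $\Pi^2=\frac4{27}r^6\cos^23\varphi$, and

$$\sum_i\frac1{1\mp x_i}=\frac{3-r^2}{1-r^2\mp\Pi}.$$

It follows that

$$|V|\le\sum_kT_k=\frac a6\sum_{i\ne j}\frac{(1-r^2)^2}{(1-x_i)(1+x_j)}=a\,\frac{(1-r^2)^2(1-r^2/3)}{(1-r^2)^2-\Pi^2}.$$

This is at most $a$ provided that $\frac23r^2\cos3\varphi\le1-r^2$. The condition $|p-O'|\ge1$ gives $\cos\varphi\le(r^2+2)/(2\sqrt3\,r)$, so

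$$\cos3\varphi\le4\cos^2\varphi-3\le\frac{(1-r^2)(4-r^2)}{3r^2}.$$

Hence $\frac23r^2\cos3\varphi\le\frac89(1-r^2)$, as required.

*Case 1b: $|p-O'|<1$.* Use coordinates with $v,v'=(\pm\frac12,0)$, $O,O'=(0,\pm h)$ and $p=(x,\sqrt3e)$, where $e>0$. Put $b_{1,2}=\frac12\mp x$ and $\mu=b_1b_2\le\frac14$, and define

$$w_\pm=\mu-3e^2\pm3e,\qquad P_\pm=(b_1\pm e)(b_2\pm e)=\mu+e^2\pm e,\qquad \lambda=\frac{4e^2}{P_+P_-}.$$

Here $w_+=1-|p-O|^2$ and $w_-=1-|p-O'|^2>0$. Therefore $e<1/12$, $P_\pm>0$ and $b_1,b_2>e$.

Cover the plane by the rhombus with vertices $O$, $O'$ and $(\pm\frac32,0)$, the four sectors at $O$ between angles $-30^\circ$ and $210^\circ$, and their four mirror images at $O'$.

If $O'\in S$, its neighbors are rivals and Eq. (5) applies in all eight sectors.

If $O'$ is a rival, the sectors at $O'$ are not needed. To see this, let $z=(\frac12,-\frac1{\sqrt3})$, which lies on the side from $O'$ to $(\frac32,0)$. Both $O'$ and $z$ are closer to $O'$ than to $p$. Both $z$ and $(\frac32,0)$ are closer to $v$ than to $p$. So $V$ misses this side, and likewise the other lower side. As $V$ is convex and contains $O$, it lies in the union of the rhombus and the four sectors at $O$.

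In either case, $|V|\le\frac a6(F+F_++F_-)$, where $F$, $F_+$ and $F_-$ account for the rhombus and the two groups of sectors, as follows.

By Eq. (4), the crossing distances on the five rays from $O$, multiplied by $\sqrt3$, are

$$\tau_i^+=\frac{w_+}{b_i+e},\qquad\frac{w_+}{1+b_i-e}\quad(i=1,2),\qquad\frac{w_+}{2(1-e)}.$$

Those from $O'$, including $\tau_i^-$, follow by changing the sign of $e$. Each half of the rhombus is an equilateral triangle of side $\sqrt3$, and the bisector with $v$ or $v'$ cuts off its outer corner. Hence

$$F=\sum_i\big[3(\tau_i^++\tau_i^-)-\tau_i^+\tau_i^-\big].$$

Using $w_\pm=P_\pm\pm2e(1\mp2e)$, we obtain

$$\begin{aligned}F&=6-3\lambda(1-4e^2)-(1-2\mu-2e^2)\big[1-2\lambda(1+\mu-e^2)\big]\\&=5+2\mu+2e^2-\lambda(1+2\mu+4\mu^2-6e^2-4e^4).\end{aligned}$$

For the sectors,

$$F_\pm=\sum_i\frac{w_\pm^2(2+b_i\mp e)}{2(1\mp e)(b_i\pm e)(1+b_i\mp e)}\le\frac{w_\pm^2}{P_\pm}\cdot\frac{1\pm2e}{1\mp e}.$$

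Substituting $w_\pm^2/P_\pm=\mu\pm5e-7e^2+\lambda P_\mp(1\mp2e)^2$ gives

$$\begin{aligned}F_++F_-&\le2\mu+\frac{2(8+3\mu)e^2-28e^4}{1-e^2}+\lambda\big[P_-+(1+e)P_+\big]\\&\le2\mu+18e^2+\tfrac{13}6\lambda(\mu+e^2).\end{aligned}$$

Adding the two estimates,

$$F+F_++F_-\le5+4\mu+20e^2-\lambda\left(1-\tfrac\mu6-\tfrac{49}6e^2-4e^4\right).$$

The last bracket exceeds $1/2$. Also $P_+P_-\le(\mu+e^2)^2<1/10$, so $\lambda\ge40e^2$. The total is at most $5+4\mu\le6$, and $|V|\le a$.

At $x=e=0$ with $O'\in S$, the exact values are $F=11/2$ and $F_\pm=5/24$. This gives the area $71a/72$ quoted in Section 5.

**Case 2: all three vertices of the triangle are rivals.** Let $\alpha_1\le\alpha_2\le\alpha_3$ be the barycentric coordinates of $p$, and let $G$ be the centroid. Put

$$q=\frac{\alpha_1}{\alpha_2}+\frac{\alpha_1}{\alpha_3}\in(0,2],\qquad w=\tfrac13-|p-G|^2=\sum_{i<j}\alpha_i\alpha_j=\alpha_2\alpha_3(1+q).$$

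The cell of $p$ against these three rivals is a triangle containing $V$. As in Eq. (4), its vertices lie on the outward normals from $G$ to the three sides, at distances $t_i=w/(\sqrt3\alpha_i)$. Its area is

$$\frac a2\sum_{i<j}t_it_j=\frac a6\cdot\frac{(1-\alpha_1)(1+q)^2}{q}.$$

For $1/3\le q\le2$ this is at most $8a/9$.

Suppose that $q<1/3$. Put $\sigma=t_2+t_3=qt_1=(1-\alpha_1)(1+q)/\sqrt3$. Since $(1-\alpha_1)q\ge4\alpha_1$, we have $1\le\sqrt3\sigma\le1+q$.

Because $V$ lies within distance 1 of $p$, it extends at most $d=1+1/(2\sqrt3)$ from $G$ in the direction of the first normal. But $t_1>\sqrt3>d$. The tip of the triangle beyond distance $d$ has area

$$\frac{(t_1-d)^2}2\sum_{i=2,3}\frac{ht_i}{t_1+t_i/2}\ \ge\ \frac a2\cdot\frac{\sigma(t_1-d)^2}{t_1+\sigma/2}.$$

Subtracting this and using $t_2t_3\le\sigma^2/4$, we find

$$\frac{|V|}a\le d\sigma+\frac38\sigma^2-\frac{q\,(d+\sigma/2)^2}{2+q}\le\frac34(1+q)+\frac{(1+q)^2}8-q=\frac{7+q^2}8<1 .$$

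Here we used $d/\sqrt3<3/4$ and $(d+\sigma/2)^2\ge(1+1/\sqrt3)^2>2+q$. ∎

## Appendix C. Proof of Lemma 3

Remove the vehicle from the origin and reinsert it at $p$. Only the area that it takes from rivals matters to its owner. At $p=0$ this area is $\rho a/6$, where $\rho=6-|K|$ is the number of rival neighbors.

The cell of $v_k$ in $\Lambda\setminus\{0\}$ contains $0$, $(2/\sqrt3)u_{k-1}$ and $(2/\sqrt3)u_k$. So if all $t_k\le2/\sqrt3$ in Eq. (4), the vehicle takes at least $T_k$ from $v_k$. This condition holds at both positions used below.

At $p=u_0/\sqrt3$, Eq. (5) gives

$$(T_0,\dots,T_5)=a\left(\tfrac13,\tfrac13,\tfrac1{12},\tfrac1{30},\tfrac1{30},\tfrac1{12}\right).$$

Rotate the labels as in the following table.

| Rival neighbors | Choice of labels | Area taken, at least | Area taken at $p=0$ |
|---|---|---|---|
| 5 | $v_3\in K$ | $26a/30$ | $25a/30$ |
| 4 | $v_0,v_1$ rivals | $22a/30$ | $20a/30$ |
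| 3, not alternating | $v_0,v_1$ rivals | $20a/30$ | $15a/30$ |
| 2 | $v_0$ a rival | $11a/30$ | $10a/30$ |
| 1 | $v_0$ a rival | $10a/30$ | $5a/30$ |

In the remaining case the rivals are $v_0,v_2,v_4$. At $p=rv_0$, Eq. (5) gives $T_0+T_2+T_4=a(3-r^2+2r^3)/6$. Taking $r=3/4$ yields a gain of at least $3a/64>a/30$. ∎

## Appendix D. Proof of Theorem 1

**(a)** By Lemma 1, an optimal layout is a copy of $\Lambda$, and platform $i$ serves the area $n_ia$.

Suppose that no platform owns two neighbors. After any deviation, each vehicle of platform $i$ serves at most what it would serve alone against the rivals. By Lemma 2, applied to the periodic lift, this is at most $a$. So no deviation is profitable.

Conversely, suppose that a platform owns two neighbors, and take the connected component of its sites that contains them. The lattice is connected and $I\ge2$, so some site of this component has a rival neighbor. That site also has a neighbor with the same owner. Lemma 3 gives a profitable move.

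**(b)** The lattice has $2M$ triangles, and each site lies in six. A platform without neighboring sites has at most one site in each triangle, so $n_i\le M/3$.

Now suppose that all $n_i\le M/3$, so that $I\ge3$. Give the site with lattice coordinates $(x,y)$ the class $x-y \bmod 3$, and label the classes 1, 2, 3. Neighbors have different classes. Each of the $L$ rows contains $L/3$ sites of each class.

Form a list by passing through the rows in cyclic order. For $i=1,2,3$ in turn, list sites of class $i$ row by row until $M/3-n_i$ have been listed, and then skip one whole row before starting the next class. No site is listed twice. Give platform $i\le3$ the $n_i$ unlisted sites of class $i$. Cut the list into consecutive blocks of sizes $n_4,\dots,n_I$ for the other platforms.

A block has at most $M/4$ sites. It therefore spans at most $3L/4$ full rows, four partial rows and two skipped rows, and $3L/4+6\le L-1$. Before reduction modulo $L$, the row numbers of two sites of different classes in one block thus differ by at least 2 and at most $L-2$. Such sites are not neighbors, and (a) applies. ∎

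## Appendix E. Proof of Theorem 2

**(a)** Assume $s>1/3$. We construct two deviations for platform 1 that use only its own positions. We repeatedly use two facts. Deleting vehicles costs their owner at most the area they served. Adding vehicles never reduces their owner's area.

*Step 1: recognizing the lattice.* Write "good" for $\delta$-good. Take $\delta$ so small that the following hold for a good vehicle:

- it serves an area less than 1;
- no other vehicle is within 0.9 of it;
- the six adjacent positions are within 1.1 of it, and consecutive ones are within 1.1 of each other.

Any disk of radius 10 then contains at most $C_1$ good vehicles, where $C_1\ge1$ is absolute. Call a vehicle *regular* if all vehicles within distance 8 of it, including itself, are good.

Call a vehicle $z$ of platform 1 *isolated* if no other vehicle of platform 1 is within distance 1.3. If $z$ is not isolated, take the first such vehicle in a fixed ordering, and let its direction from $z$ define $v_0$ (arbitrarily if the two coincide). Let $K(z)$ be the set of those $v_k$ for which platform 1 has a vehicle within $1/4$ of $z+v_k$.

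**Claim.** *For a sufficiently small absolute $\delta$, every regular, non-isolated $z$ has $K(z)\ne\emptyset$. If $|K(z)|\le5$, moving $z$ to $z+p_{K(z)}$ gains at least $a/60$. If $|K(z)|=6$, deleting $z$ costs nothing. These conclusions survive any changes to the layout at distance more than 6 from $z$.*

Suppose not, and take counterexamples with $\delta\to0$ and $z=0$. Along a subsequence, and after a fixed rotation, the cell of $z$ converges to $H$. The six adjacent vehicles are reflections of $z$ in its sides, so they converge to the neighbors of 0 in $\Lambda$. Their cells are good and share a side with the cell of $z$, so these cells converge to translates of $H$.

By induction, each site of $\Lambda$ within distance 7 of the origin is the limit of a good vehicle. There are no further vehicles within distance 6, since any such vehicle would be within $1/\sqrt3+o(1)<0.9$ of one of these. Pass to a subsequence on which it is fixed which of these vehicles belong to platform 1 and which one defines $v_0$. Then $K(z)$ eventually describes exactly the adjacent vehicles owned by platform 1, and it is nonempty.

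If $|K(z)|=6$, the cell of $z$ passes entirely to those six vehicles when $z$ is deleted. Otherwise, the old and new cells of the moved vehicle lie within distance 3 of the origin, where dispatch depends only on vehicles within distance 5. Ties have area zero in the limit. So the gain converges to the gain in Lemma 3, which is at least $a/30$. This contradiction proves the claim, and we fix $\delta$ accordingly.

*Step 2: counting.* Put $Z=\sum_{j\text{ not regular}}(1+A_j)$. Each vehicle that is not good makes at most $C_1$ good vehicles irregular. Lemma 1(b) therefore gives an absolute constant $C_2$ with

$$\mathbb EZ\le C_2M\mathcal E. \tag{6}$$

A regular isolated vehicle is adjacent to six good rivals. A good rival is adjacent to at most three isolated vehicles, because these cannot be consecutive around it. So there are at most $(M-n_1)/2$ regular isolated vehicles. Platform 1 thus has at least

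$$n_1-\frac{M-n_1}2-Z=\frac{(3s-1)M}2-Z$$

regular, non-isolated vehicles.

Choose greedily, in the fixed ordering, a maximal set $J$ of non-isolated vehicles of platform 1 with mutual distances greater than 10. This choice uses only the platform's own positions. Every non-isolated vehicle is within 10 of a member of $J$, and at most $Z$ members are irregular. The number $\ell$ of regular members therefore satisfies

$$\ell\ge\frac{(3s-1)M}{2C_1}-2Z. \tag{7}$$

Write $\ell=\ell_1+\ell_2$, where $\ell_2$ counts the regular members with $|K(z)|=6$.

*Step 3: two deviations.* The first deviation moves every $z\in J$ with $1\le|K(z)|\le5$ to $z+p_{K(z)}$. To bound its gain $G_1$ in area, delete the irregular movers, move the regular ones one at a time, and then add the irregular ones at their new positions. The claim applies to each regular move, so

$$G_1\ge\ell_1a/60-Z.$$

The second deviation removes every $z\in J$ with $|K(z)|=6$ and reinserts these vehicles independently and uniformly in the city. The removal costs at most $Z$.

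There are at least $(1-s)M-Z$ good rivals. Each serves the annulus with radii 0.3 and 0.4 around it, whose area exceeds $1/5$. Platform 1 wins a location in such an annulus whenever a reinserted vehicle lands within 0.3 of it. Since $\ell_2\le M$, this has probability at least

$$1-\exp\left(-\frac{0.09\pi\ell_2}{aM}\right)\ge\frac{\ell_2}{4M}.$$

The expected gain, given the layout, therefore satisfies

$$G_2\ge\frac{\ell_2}{20M}\big((1-s)M-Z\big)-Z.$$

Adding the two bounds and using Eq. (7),

$$G_1+G_2\ge\frac{(1-s)\ell}{70}-3Z\ge\frac{(3s-1)(1-s)M}{140C_1}-4Z.$$

Each deviation has expected gain at most $Ma\mathcal R$. Taking expectations and using Eq. (6), we obtain

$$2a\mathcal R+4C_2\mathcal E\ge\frac{(3s-1)(1-s)}{140C_1},$$

which proves Eq. (2).

**(b)** Split each platform with $n_i>M/3$ into a core of $M/3$ vehicles and $n_i-M/3$ surplus vehicles. Treat each surplus vehicle as a separate platform, and take the optimal layout of Theorem 1(b). Platforms that were not split have no profitable deviation.

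Let a split platform $i$ deviate. If rivals stood at its former surplus sites, Lemma 2 would limit its area to $n_ia$. Removing those imaginary rivals affects dispatch only in their cells, each of area at most $3a/2$. The platform's gain in share is therefore at most $\frac32(n_i/M-\frac13)\le(3s-1)/2$.

This proves (b) for $s\le2/3$. If $s>2/3$, only platform 1 is split, and its gain is at most $1-s\le(3s-1)(1-s)$. ∎
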